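# Elliptic optimal control problems with $L^1$-control cost: nested and arbitrary placements of control devices

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider distributed control of the Poisson equation with control cost $\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}$ and no control bounds, on a bounded convex or $C^{1,1}$ domain in dimension $n\le3$. We ask which families of supports of optimal controls arise as $\beta$ varies. The supports are nested for all desired states if and only if $\alpha$ is at least a threshold $\alpha_*(\Omega)>0$, which we bound geometrically and compute for intervals.

Now let $n=2$ or $3$. For $\alpha<\alpha_*(\Omega)$, every finite on/off schedule occurs at suitably chosen points. At distance at least $12\alpha^{1/4}$ from the boundary, every finite sequence of sets occurs at prescribed values of $\beta$, up to an arbitrarily small error in measure. In the same region, a single smooth desired state produces supports that approximate every measurable set. The controls on the prescribed sets may be very small.

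**Keywords:** optimal control, sparsity, placement of control devices, regularization path, Runge approximation.

## 1. Introduction

This paper concerns the dependence of sparse optimal controls on the sparsity parameter. The model problem is

$$
\left\{\begin{array}{l}\text{minimize }\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}\ \text{ over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega)\\[2pt] \text{subject to }\ Ay=u\ \text{ in }\Omega.\end{array}\right.\tag{$\mathcal P$}
$$

Here $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded domain that is convex or of class $C^{1,1}$. The operator $A$ is the Dirichlet realization of $-\Delta$, and $y_d\in L^2(\Omega)$, $\alpha>0$, $\beta\ge0$. The optimal control $u_\beta$ is continuous, and we write
$$S_\beta:=\{x\in\Omega:u_\beta(x)\neq0\}.$$

Stadler [16] proposed reading $S_\beta$ as the place where control devices should be installed, and tuning $\beta$ until this set fits the available resources. He proved that $\beta\mapsto u_\beta$ is Lipschitz continuous in $L^2(\Omega)$ and that $S_\beta$ is empty for large $\beta$. In his experiments the control region shrinks as $\beta$ grows, and it also changes its shape. One would like to conclude that $\beta$ ranks the locations, so that a device discarded at one value is never needed at a larger one. We therefore ask: *which families $(S_\beta)_{\beta>0}$ can occur?*

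The answer depends on the size of $\Omega$ relative to the length $\alpha^{1/4}$.

- The sets $S_\beta$ are nested for every $y_d$ exactly when $\alpha\ge\alpha_*(\Omega)$. The threshold is at least an explicit multiple of the fourth power of the inradius. For an interval of length $\ell$ it equals $\ell^4/(4\pi^4)$ (Theorems 2 and 3).
- If $n\in\{2,3\}$ and $\alpha<\alpha_*(\Omega)$, then any number of suitably located points can be switched on and off according to any finite schedule (Theorem 6).
- If $n\in\{2,3\}$, then outside a boundary layer of width $12\alpha^{1/4}$ the places can be prescribed as well. There the family $(S_\beta)$, on a bounded range of $\beta$, is arbitrary up to any given error in measure (Theorem 8 and Corollary 9).
- In that region, again for $n\in\{2,3\}$, one smooth $y_d$ produces supports that come arbitrarily close to every measurable set as $\beta\to0$ (Theorem 11).

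Optimality conditions, discretization and the limit $\alpha\to0$ for such problems are studied in [4, 5, 17]. We are not aware of earlier results on the order structure of the sets $S_\beta$.

The closest work is finite-dimensional. Efron et al. [7] obtained monotone lasso paths under a positive cone condition, and Duan et al. [6] recast it as diagonal dominance of the inverse Gram matrix. The criterion in Theorem 2 is the function space counterpart of theirs, and we do not claim its idea as new. Mairal and Yu [14] constructed lasso paths of exponential length by choosing the design matrix adversarially. In our results the operator is the Laplacian, $\Omega$ and $\alpha$ are fixed, and only $y_d$ is chosen. The threshold $\alpha_*$ concerns sup-norm contractivity of $(\mathrm{Id}+\alpha A^2)^{-1}$. The related threshold for positivity of this operator is studied by Kawohl and Sweers [12].

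Several tools are borrowed. Runge approximation by duality goes back to Lax [13] and Malgrange, and Enciso and Peralta-Salas [8] used it to prescribe level sets. Our fixed point argument follows Fabre, Puel and Zuazua [9]. Lemma 10 is modelled on neutral coated inclusions [15], and the scale-by-scale construction in Theorem 11 on Birkhoff's universal entire function [3].

Section 2 rewrites the optimality system as a fixed point equation. Section 3 treats nested supports, and Section 4 shows how supports can be prescribed. The universal desired state is constructed in Section 5. The last section contains examples and discusses the scope of the results.

## 2. First-order optimality system

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the norms of $L^2(\Omega)$ and $L^\infty(\Omega)$, and $|E|$ for Lebesgue measure. The domain of $A$ is $V:=H^2(\Omega)\cap H_0^1(\Omega)$, which embeds compactly into $C(\bar\Omega)$. Let $P_\beta(s):=\max(-\beta,\min(\beta,s))$. By [16, Sections 2 and 3], the solution of $(\mathcal P)$ is characterized by
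$$Ay_\beta=u_\beta,\qquad Ap_\beta=y_d-y_\beta,\qquad \alpha u_\beta=p_\beta-P_\beta(p_\beta).$$
In particular,
$$\alpha|u_\beta|=\max(0,|p_\beta|-\beta),\qquad S_\beta=\{|p_\beta|>\beta\}.\tag{1}$$

We introduce
$$R=R_\alpha:=(\mathrm{Id}+\alpha A^2)^{-1}.$$
This operator has norm less than one on $L^2(\Omega)$ and maps $L^2(\Omega)$ boundedly into $V$. Eliminating $y_\beta$ and $u_\beta$ gives
$$p_\beta=q+RP_\beta(p_\beta),\qquad q:=\alpha ARy_d.\tag{2}$$
The map $y_d\mapsto q$ is an isomorphism from $L^2(\Omega)$ onto $V$, with inverse
$$y_d=Aq+\alpha^{-1}A^{-1}q.\tag{3}$$
We may therefore prescribe $q\in V$ instead of $y_d$. For $\beta=0$ we have $\alpha u_0=q$ and $y_0=Ry_d$.

The right-hand side of (2) is a contraction on $L^2(\Omega)$. We denote its fixed point by $p_\beta[q]$. Clearly
$$p_\beta[q]=\beta\,p_1[q/\beta]\qquad(\beta>0).\tag{4}$$
All our constructions produce approximate solutions of (2) and then appeal to the following estimate.

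**Lemma 1.** *There is a constant $C_0=C_0(\Omega,\alpha)$ such that, for all $\beta>0$, $q,q'\in V$, $p\in C(\bar\Omega)$ and $f,f'\in L^2(\Omega)$,*
$$\|p-p_\beta[q]\|_\infty\le C_0\|p-q-RP_\beta(p)\|_\infty,\tag{5}$$
$$\|p_\beta[q']-p_\beta[q]\|_\infty\le C_0\|q'-q\|_\infty,\tag{6}$$
$$\|RP_\beta(f)-RP_\beta(f')\|_\infty\le C_0\|f-f'\|_2.\tag{7}$$

*Proof:* Estimate (7) holds because $P_\beta$ is 1-Lipschitz. With $e:=p-q-RP_\beta(p)$ we have
$$p-p_\beta=e+R\big(P_\beta(p)-P_\beta(p_\beta)\big).$$
Hence $\|p-p_\beta\|_2\le\|e\|_2/(1-\|R\|_{L^2\to L^2})$. Inserting this bound into the same identity and using (7) gives (5), after enlarging $C_0$. The choice $p=p_\beta[q']$ gives (6). ∎

By (6), inequalities for $p_\beta$ that hold with a uniform margin persist for all desired states in an $L^2$-neighborhood.

## 3. Nested placements

Let $M(\alpha)$ be the norm of $R_\alpha$ on $L^\infty(\Omega)$. Since $y_0=Ry_d$, the condition $M(\alpha)\le1$ says that the problem without $L^1$-cost never overshoots, that is, $\|y_0\|_\infty\le\|y_d\|_\infty$.

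**Theorem 2.** *The following statements are equivalent:*

1. *For every $y_d\in L^2(\Omega)$ and all $0<\beta'<\beta$, we have $S_\beta\subset S_{\beta'}$.*
2. *$M(\alpha)\le1$.*

*If they hold, then $|u_\beta(x)|$ is nonincreasing in $\beta$ for every $x\in\Omega$.*

*Proof:* Suppose that $M(\alpha)\le1$, and let $\delta:=\beta-\beta'>0$. Since $P_\beta(s)$ is the median of $-\beta$, $s$ and $\beta$,
$$|P_\beta(s)-P_{\beta'}(s')|\le\max(|s-s'|,\delta).\tag{8}$$
Thus the contraction $p\mapsto q+RP_\beta(p)$ maps the $L^2$-closed set $\{p:\|p-p_{\beta'}\|_\infty\le\delta\}$ into itself, and $p_\beta$ belongs to this set. It follows that $|p_\beta|-\beta\le|p_{\beta'}|-\beta'$. By (1), $|u_\beta|\le|u_{\beta'}|$.

Now suppose that $M(\alpha)>1$. Each functional $g\mapsto Rg(x)$ has an $L^2$ kernel. Hence there are $x_0\in\Omega$ and $g$ with $|g|=1$ almost everywhere such that $\kappa:=Rg(x_0)>1$.

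Choose $B>1$ with $\kappa(B-1)>B$, and choose $T>B(1+\|Rg\|_\infty)$. Then $P_\beta(Tg+\beta Rg)=\beta g$ for $\beta\in\{1,B\}$. Take $q\in C_c^\infty(\Omega)$ with $q(x_0)=-\kappa$ and with $\|q-Tg\|_2$ small. By (5) and (7), $p_\beta[q]$ is uniformly close to $q+\beta Rg$ for these two values of $\beta$. Hence $p_1(x_0)$ is close to $0$ and $p_B(x_0)$ is close to $\kappa(B-1)$. Therefore $x_0\in S_B\setminus S_1$. ∎

For matrices, $(\alpha+A^{-2})^{-1}=\alpha^{-1}(\mathrm{Id}-R)$ is diagonally dominant exactly when $R$ is a sup-norm contraction. This is the link with [6].

To locate the threshold, let $\Psi(|x|)$ be the smooth radial solution of $\Delta\Psi=i\Psi$ in $\mathbb R^n$ with $\Psi(0)=1$. For $n=1,2,3$, respectively,
$$\Psi(s)=\cosh(\sqrt i\,s),\qquad \operatorname{ber}s+i\operatorname{bei}s,\qquad \frac{\sinh(\sqrt i\,s)}{\sqrt i\,s}.$$
We have $(s^{n-1}\operatorname{Im}(\bar\Psi\Psi'))'=s^{n-1}|\Psi|^2$. Consequently $\Psi$ has no zeros, and its continuous argument $\theta_n(s)$ increases strictly from $\theta_n(0)=0$.

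Let $\rho_n$ be the first positive zero of $\operatorname{Re}\Psi$, so that $\theta_n(\rho_n)=\pi/2$. Then $\rho_1=\pi/\sqrt2$, $\rho_2=2.848\ldots$ and $\rho_3=3.344\ldots$. The first positive zero of $\operatorname{Im}\Psi$ is $5.026\ldots$ for $n=2$ and $5.553\ldots$ for $n=3$ (for $n=2$, see [1]). In particular,
$$\theta_n(6)>\pi\qquad\text{for }n=2,3.\tag{9}$$
Finally, if $\Delta\varphi=i\omega\varphi$ in a ball centered at $x$, with $\omega>0$, then the spherical means of $\varphi$ solve the radial equation. Hence
$$\frac1{|\partial B_s|}\int_{\partial B_s(x)}\varphi=\varphi(x)\,\Psi(\sqrt\omega\,s).\tag{10}$$

**Theorem 3.** *There is a number $\alpha_*(\Omega)$ such that $M(\alpha)\le1$ if and only if $\alpha\ge\alpha_*(\Omega)$. If $r_\Omega$ denotes the inradius, then*
$$(r_\Omega/\rho_n)^4\le\alpha_*(\Omega)\le2\|A^{-1}1\|_\infty^2.\tag{11}$$
*For an interval of length $\ell$ the lower bound is attained, so that $\alpha_*=\ell^4/(4\pi^4)$.*

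*Proof:* Let $M(\alpha)\le1$, $\alpha'>\alpha$, $|g|\le1$ and $w=R_{\alpha'}g$. Then
$$w=R_\alpha\Big(\frac\alpha{\alpha'}g+\Big(1-\frac\alpha{\alpha'}\Big)w\Big),$$
which gives $\|w\|_\infty\le1$. Thus $M(\alpha')\le1$. Since $M$ is continuous, the set $\{M\le1\}$ is an interval that is unbounded above and closed in $(0,\infty)$, provided it is nonempty.

*Upper bound.* By the maximum principle, $A^{-2}$ has norm at most $\|A^{-1}1\|_\infty^2$ on $L^\infty(\Omega)$. If $\alpha\ge2\|A^{-1}1\|_\infty^2$, then $w=Rg$ satisfies
$$\|w\|_\infty=\alpha^{-1}\|A^{-2}(g-w)\|_\infty\le\tfrac12(\|g\|_\infty+\|w\|_\infty).$$
Hence $M(\alpha)\le1$.

*Lower bound.* Let $M(\alpha)\le1$, $\omega:=\alpha^{-1/2}$ and $\varphi:=1-i\omega(A+i\omega)^{-1}1$. Then
$$\Delta\varphi=i\omega\varphi,\qquad\operatorname{Re}\varphi=1-R1\ge0,\qquad\operatorname{Im}\varphi=-\omega A^{-1}(1-R1).$$
Since $1-R1\not\equiv0$, the strong maximum principle gives $\operatorname{Im}\varphi<0$ in $\Omega$. So $\varphi$ takes its values in the convex sector $-\pi/2\le\arg<0$, and so do its spherical means. Applying (10) in a largest inscribed ball yields $\theta_n(\sqrt\omega\,s)<\pi/2$ for all $s<r_\Omega$. Hence $\sqrt\omega\,r_\Omega\le\rho_n$.

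*Intervals.* By scaling, it suffices to show that $M(1/4)\le1$ for $\Omega=(0,\pi)$. Here $\omega=2$ and $R=-2\operatorname{Im}(A+2i)^{-1}$. For $x\le y$, the kernel of $(A+2i)^{-1}$ is
$$G(x,y)=\frac{\sinh((1+i)x)\,\sinh((1+i)(\pi-y))}{(1+i)\sinh((1+i)\pi)}.$$
The function
$$\vartheta(s):=\arg\sinh((1+i)s)=\tfrac\pi4+\theta_3(\sqrt2\,s)=s+\arg\big(1-e^{-2(1+i)s}\big)$$
increases from $\pi/4$ to $\pi$ on $(0,\pi]$. The last argument in this formula is nonpositive for $s\in[\pi/2,\pi]$. It never exceeds $\pi/4$, because $\sin2s+\cos2s\le e^{2s}$. Therefore
$$\pi/2\le\vartheta(x)+\vartheta(\pi-y)\le\vartheta(x)+\vartheta(\pi-x)\le5\pi/4.$$
Thus $\arg G\in[-3\pi/4,0]$, and $R$ has a nonnegative kernel. Moreover, with $s=x-\pi/2$,
$$1-R1(x)=\operatorname{Re}\frac{\cosh((1+i)s)}{\cosh((1+i)\pi/2)}=\frac{\sinh s\,\sin s}{\sinh(\pi/2)}\ge0.$$
It follows that $M(1/4)=\max R1\le1$. ∎

## 4. Prescribed placements

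From now on $n\in\{2,3\}$. In this section, $I_1,\dots,I_m\subset(0,\infty)$ are disjoint compact intervals of positive length, and $I$ is their union. A *schedule* assigns to each $I_k$ a set $J_k\subset\{1,\dots,N\}$, which lists the devices that are to be switched on.

The idea is to keep $p_\beta$ close to the switching level $\beta$ at the devices, for all $\beta\in I$ at once. A weak signal from a distant ball then decides on which side of this level $p_\beta$ lies.

### 4.1. Two approximation lemmas

Let $\mathcal C:=\{c\in L^\infty(\Omega):0\le c\le1\}$ and $L_c:=\alpha A^2+c$. Testing with the solution shows that $L_c^{-1}:L^2(\Omega)\to V$ is bounded uniformly for $c\in\mathcal C$.

We use the following form of unique continuation (see [2] and [11, Section 17.2]). If a vector-valued function $W\in H^2_{loc}$ satisfies $|\Delta W|\le C|W|$ in a connected open set and vanishes on a nonempty open subset, then $W=0$.

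**Lemma 4.** *Let $K\subset\Omega$ be compact with $\Omega\setminus K$ connected, and let $Q\subset\Omega\setminus K$ be an open ball. Let $c\in\mathcal C$, $F\in L^2(\Omega)$ and $z^*\in C_c^\infty(\Omega)$ satisfy $L_cz^*=F$ almost everywhere on $K$. Let $\Xi$ be a convex cone of bounded functions vanishing outside $Q$, with the following property:*

$(*)$ *If $\varphi\in L^2(Q)$ solves $\alpha\Delta^2\varphi+c\varphi=0$ in $Q$ and $(\varphi,\psi)\le0$ for all $\psi\in\Xi$, then $\varphi=0$.*

*Then*
$$\inf_{\psi\in\Xi}\ \max_K|L_c^{-1}(F+\psi)-z^*|=0.$$

Property $(*)$ is trivial when $\Xi$ consists of all bounded functions vanishing outside $Q$. This is the only case needed before Section 5.

*Proof:* Suppose not. By the Hahn–Banach theorem, there is a signed measure $\mathfrak m$ on $K$ such that
$$\int L_c^{-1}\psi\,d\mathfrak m\le0<\int(z^*-L_c^{-1}F)\,d\mathfrak m\qquad\text{for all }\psi\in\Xi.$$
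Let $\varphi\in L^2(\Omega)$ represent the bounded functional $f\mapsto\int L_c^{-1}f\,d\mathfrak m$. The choice $f=L_c\zeta$ with $\zeta\in C_c^\infty(\Omega\setminus K)$ shows that $\alpha\Delta^2\varphi+c\varphi=0$ in $\Omega\setminus K$. In particular, $\varphi\in H^4_{loc}(\Omega\setminus K)$.

By $(*)$, $\varphi=0$ in $Q$. Unique continuation for $W=(\varphi,\Delta\varphi)$ gives $\varphi=0$ in $\Omega\setminus K$. But then
$$\int(z^*-L_c^{-1}F)\,d\mathfrak m=(\varphi,L_cz^*-F)=0,$$
a contradiction. ∎

The next lemma shows that one function $h$, independent of $\beta$, can send a different signal $\psi_k$ on each interval $I_k$.

**Lemma 5.** *There is $\eta\in(0,\min I)$, depending only on $I$, with the following property. Let $Q\subset U\subset\Omega$ be measurable. Let $g,\psi_1,\dots,\psi_m\in L^\infty(U)$, and let $v_\beta\in C(\bar\Omega)$ be affine in $\beta$ on each $I_k$. Assume that*
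$$|g|\le1\ \text{ and }\ \psi_k=0\ \text{ on }U\setminus Q,\qquad g=0,\ \ |\psi_k|\le\eta,\ \ |v_\beta|\le\eta\ \text{ on }Q.$$
*Then for every $\varepsilon>0$ there is $h\in L^\infty(U)$ such that*
$$\big\|R\big[\chi_U\big(P_\beta(h+v_\beta)-\beta g-\psi_k\big)\big]\big\|_\infty<\varepsilon\qquad\text{for all }k\text{ and }\beta\in I_k.$$

*Proof:* Let $X$ be the $2m$-dimensional space of functions on $I$ that are affine on each $I_k$, with the maximum norm. Choose two numbers in each bounded component of $(0,\infty)\setminus I$, and one number $s_0>\max I$. Let $\Sigma$ consist of these numbers and their negatives. For $s\in\Sigma$ put $e_s(\beta):=P_\beta(s)$.

We have $e_{s_0}(\beta)=\beta$, and $e_{s_0}(\beta)-e_s(\beta)=\max(0,\beta-s)$ for $s>0$. The two functions $\max(0,\beta-s)$ that belong to the gap just left of $I_k$ vanish on the intervals further left, and they span the affine functions on $I_k$. Hence the $e_s$ span $X$. Since $e_{-s}=-e_s$, their convex hull contains a ball of some radius $2\eta$ about $0$. We take $\eta<\min(\min I,\operatorname{dist}(\Sigma,I))$.

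For $x\in Q$ and $s\in\Sigma$, put $e_s^x(\beta):=P_\beta(s+v_\beta(x))$. On each $I_k$ this function coincides with one of $\beta$, $-\beta$ and $s+v_\beta(x)$. Thus $e_s^x\in X$ and $\|e_s^x-e_s\|\le\eta$. Comparing support functions shows that the convex hull of the $e_s^x$ contains the closed ball of radius $\eta$. So there are convex weights $\lambda_s(x)$ with
$$\sum_s\lambda_s(x)P_\beta(s+v_\beta(x))=\beta g(x)+\psi_k(x)\qquad(\beta\in I_k).\tag{12}$$
By Filippov's selection lemma [18], the weights can be chosen measurable. On $U\setminus Q$, identity (12) holds with the two values $s=\pm T$ and the weights $(1\pm g)/2$, where $T>\max I+\max_\beta\|v_\beta\|_\infty$.

Measurable convex weights are weak* limits of characteristic functions of measurable partitions [18]. Let $h^j$ take the value $s$ on the corresponding part of the $j$-th partition. Then $P_\beta(h^j+v_\beta)\rightharpoonup\beta g+\psi_k$ in $L^2(U)$ for each $\beta\in I_k$. Since $R:L^2(\Omega)\to C(\bar\Omega)$ is compact, the required norm tends to zero for each $\beta$. The convergence is uniform in $\beta$, because all terms are affine on each $I_k$. ∎

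### 4.2. Below the threshold

We first show that no constraint on finite schedules survives once $\alpha$ drops below $\alpha_*$.

**Theorem 6.** *Let $n\in\{2,3\}$ and $\alpha<\alpha_*(\Omega)$. For every $N$ and every schedule, there are distinct points $x_1,\dots,x_N\in\Omega$ and a nonempty open set of desired states in $L^2(\Omega)$ with the following property. For $\beta\in I_k$, the control $u_\beta$ is positive near $x_j$ if $j\in J_k$, and vanishes near $x_j$ if $j\notin J_k$.*

*Proof:* Since $M(\alpha)>1$, there is $g_0$ with $|g_0|\le1$ and $\max Rg_0>1$. The function $Rg_0$ vanishes on $\partial\Omega$. So for a sufficiently small ball $Q$ near the boundary, the functions $g:=g_0\chi_{\Omega\setminus Q}$ and $w:=Rg$ satisfy
$$\max w>1,\qquad|w|\le\frac\eta{2\max I}<1\ \text{ on }Q.$$
The level set $\{w=1\}$ disconnects $\Omega$. It is therefore infinite, since $n\ge2$. We choose $x_1,\dots,x_N$ in it.

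Apply Lemma 4 with $c=1$, $F=0$ and the null set $K=\{x_1,\dots,x_N\}$. It provides bounded functions $\psi_k$, vanishing outside $Q$, such that $z_k:=R\psi_k$ satisfies
$$z_k(x_j)>1\ \text{ for }j\in J_k,\qquad z_k(x_j)<-1\ \text{ for }j\notin J_k.$$
Fix $t>0$ with $t(1+\|z_k\|_\infty+\|\psi_k\|_\infty)\le\eta/2$ for all $k$, and put
$$v_\beta:=\beta w+tz_k=R(\beta g+t\psi_k)\qquad(\beta\in I_k).$$

Lemma 5, with $U=\Omega$ and the signals $t\psi_k$, gives $h$ for which $\|v_\beta-RP_\beta(h+v_\beta)\|_\infty$ is as small as we wish, uniformly on $I$. Choose $q\in C_c^\infty(\Omega)$ close to $h$ in $L^2(\Omega)$, with $q(x_j)=0$ for all $j$. By (5) and (7), we can arrange that $\|p_\beta[q]-q-v_\beta\|_\infty<t/2$ on $I$.

For $\beta\in I_k$ we have $v_\beta(x_j)=\beta+tz_k(x_j)$. Hence $p_\beta(x_j)>\beta+t/2$ if $j\in J_k$, and $\beta-\eta<p_\beta(x_j)<\beta-t/2$ otherwise. The assertion follows from (1) and (6). ∎

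### 4.3. Away from the boundary

To prescribe the places as well, we need a function $Rg$ with $|g|\le1$ that equals one on a whole region. Define
$$D:=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\ge12\,\alpha^{1/4}\},$$
and assume from now on that $D$ is nonempty.

**Lemma 7.** *There are $w,g\in C_c^\infty(\Omega)$ with $w=Rg$ and $0\le g\le1$, such that $g=1$ on $D$ and $w=g$ at every point where $g\in\{0,1\}$.*

*Proof:* By scaling, we may assume that $\alpha=1$. Using (9), choose $\rho<6$ with $\theta_n(\rho)>\pi$. The arc $\{\Psi(s):0<s<\rho\}$ is contained in no closed half-plane bounded by a line through $0$. Hence the convex cone of the numbers $\int\nu_1\Psi$, with $\nu_1\in C_c^\infty(B_\rho)$ radial and nonnegative, is all of $\mathbb C$.

Add a suitable $\nu_1$ to a smooth, nonnegative radial function that is positive exactly on $B_\rho$, and normalize. We obtain a smooth radial probability density $\nu$, positive exactly on $B_\rho$, with $\int\nu\Psi=0$.

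Let $\Gamma$ be a fundamental solution of $\Delta-i$ and put $\zeta:=\Gamma*\nu$. For $|x|>\rho$, formula (10) gives $\zeta(x)=\Gamma(x)\int\nu\Psi=0$. Moreover, $(\Delta^2+1)\zeta=(\Delta+i)\nu$. Thus $\xi:=\operatorname{Im}\zeta$ is smooth, is supported in $\bar B_\rho$, and satisfies $(\Delta^2+1)\xi=\nu$. In particular, $\int\xi=1$.

Let $\Omega':=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>6\}$, and set
$$w:=\xi*\chi_{\Omega'},\qquad g:=\nu*\chi_{\Omega'}.$$
Both functions have compact support in $\Omega$. We have $w=Rg$, $0\le g\le1$, and $g=1$ on $D$. If $g(x)\in\{0,1\}$, then $\chi_{\Omega'}=g(x)$ almost everywhere on $B_\rho(x)$, and hence $w(x)=g(x)$. ∎

**Theorem 8.** *Let $n\in\{2,3\}$. Let $K_1,\dots,K_N\subset D$ be disjoint compact sets such that $\Omega\setminus\bigcup_jK_j$ is connected, and let $O_j$ be an open neighborhood of $K_j$. For every schedule, there is a nonempty open set of desired states in $L^2(\Omega)$ for which*
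$$\bigcup_{j\in J_k}K_j\ \subset\ S_\beta\cap D\ \subset\ \bigcup_{j\in J_k}O_j\qquad\text{for all }k\text{ and }\beta\in I_k.$$

*Proof:* Take $w$ and $g$ from Lemma 7, and a ball $Q\subset\Omega$ on which both vanish. Put
$$K:=\bigcup_jK_j,\qquad K_k^+:=\bigcup_{j\in J_k}K_j,\qquad K_k^-:=K\setminus K_k^+,\qquad U:=\Omega\setminus D.$$

*Step 1: the signals.* Let $c_k:=\chi_{U\cup K_k^+}$ and $F_k:=\chi_{K_k^-}$. Choose $z_k^*\in C_c^\infty(\Omega)$ equal to $0$ near $K_k^+$ and equal to $x_1^4/(24\alpha)-C$ near $K_k^-$. Here $x_1$ is the first coordinate, and $C$ is so large that $z_k^*\le-2$ on $K_k^-$. Then $L_{c_k}z_k^*=F_k$ on $K$.

By Lemma 4, there are bounded functions $\psi_k$, vanishing outside $Q$, such that $z_k:=L_{c_k}^{-1}(F_k+\psi_k)$ satisfies
$$1+z_k>\tfrac12\ \text{ on }K_k^+,\qquad1+z_k<-\tfrac12\ \text{ on }K_k^-.\tag{13}$$
We shrink the sets $O_j$ so that the second inequality holds on $O_j$ whenever $j\notin J_k$. Note that
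$$z_k=R\big[(1-c_k)z_k+F_k+\psi_k\big].\tag{14}$$

*Step 2: an approximate solution.* Let $\delta:=\min I$. Fix $t>0$ with $t(1+\|z_k\|_\infty+\|\psi_k\|_\infty)\le\eta/2<\delta/2$ for all $k$. Put $v_\beta:=\beta w+tz_k$ for $\beta\in I_k$.

Define $h:=t$ on $K$ and $h:=-\delta$ on $D\setminus K$. For $\beta\in I_k$, (13) gives
$$P_\beta(h+v_\beta)=\begin{cases}\beta&\text{on }K_k^+,\\ \beta+t+tz_k&\text{on }K_k^-,\\ \beta-\delta+tz_k&\text{on }D\setminus K.\end{cases}$$
In other words,
$$P_\beta(h+v_\beta)=\beta g+t\big[(1-c_k)z_k+F_k\big]-\delta\chi_{D\setminus K}\quad\text{on }D.$$
On $U$ we define $h$ by Lemma 5, with the signals $t\psi_k$. Together with (14), this yields
$$\|v_\beta-\delta R\chi_{D\setminus K}-RP_\beta(h+v_\beta)\|_\infty<\varepsilon\qquad(\beta\in I),\tag{15}$$
where $\varepsilon>0$ is at our disposal.

*Step 3: smoothing.* Using cutoff functions around $K$ and $D$, choose $\tilde h\in C_c^\infty(\Omega)$ with $\|\tilde h-h\|_2<\varepsilon$ and
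$$\tilde h=t\ \text{ on }K,\qquad-\delta\le\tilde h\le t\ \text{ on }D,\qquad\tilde h=-\delta\ \text{ on }D\setminus\bigcup_jO_j.$$
Set $q:=\tilde h+\delta R\chi_{D\setminus K}\in V$. For small $\varepsilon$, estimates (15), (7) and (5) give
$$\|p_\beta[q]-\tilde h-v_\beta\|_\infty<t/4\qquad(\beta\in I).$$

Let $\beta\in I_k$. On $K_k^+$, (13) gives $p_\beta>\beta+t/4$. A point of $D\setminus\bigcup_{j\in J_k}O_j$ either lies in some $O_j$ with $j\notin J_k$, or satisfies $\tilde h=-\delta$. In both cases
$$-t\|z_k\|_\infty\le\tilde h+v_\beta<\beta-t/2,$$
and therefore $-\beta/2<p_\beta<\beta-t/4$. The assertion follows from (1) and (6). ∎

Taking the $K_j$ to be small cubes removes all restrictions on the shapes.

**Corollary 9.** *Let $n\in\{2,3\}$ and $\varepsilon>0$. Each of the following properties holds on a nonempty open set of desired states in $L^2(\Omega)$, and hence for some polynomial $y_d$.*

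1. *For given distinct $\beta_1,\dots,\beta_m>0$ and measurable $E_1,\dots,E_m\subset D$,*
$$|(S_{\beta_k}\cap D)\,\triangle\,E_k|<\varepsilon\qquad(k=1,\dots,m).$$
2. *For given $B>0$ and measurable $E\subset D\times(0,B)$,*
$$\big|\{(x,\beta)\in D\times(0,B):u_\beta(x)\ne0\}\,\triangle\,E\big|<\varepsilon.$$

*Proof:* Positive level sets of the distance function are null sets, so $|\partial D|=0$. Thus the cubes of a fine grid that lie in $D$ cover $D$ up to a set of small measure, and each $E_k$ is close in measure to a union of these cubes.

Let $O_j$ be the open cubes, and let $K_j\subset O_j$ be slightly smaller closed cubes. Since $n\ge2$, the set $\Omega\setminus\bigcup_jK_j$ is connected. Theorem 8, with short intervals $I_k$ around the $\beta_k$, gives the first statement. For the second, use a fine grid in $D\times(0,B)$ and let the $I_k$ be its slightly shortened $\beta$-intervals. ∎

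## 5. A universal desired state

So far $y_d$ depends on the sets to be approximated and on the tolerance. We now construct one desired state that serves all sets and all tolerances. The oscillations in Lemma 5 leave a small error, which would spoil all later stages of such a construction. We therefore replace $g$ by a function with values $\pm1$ whose exterior field is exactly the same.

**Lemma 10.** *Let $U\subset\Omega$ be open, and let $g\in C(U)$ satisfy $|g|<1$. There is a function $\sigma:U\to\{-1,1\}$, locally constant on an open subset of full measure, such that*
$$\int_U(\sigma-g)\varphi=0\quad\text{for all }\varphi\in L^2(U)\text{ with }\alpha\Delta^2\varphi+\varphi=0\text{ in }U.\tag{16}$$
*In particular, $R[\chi_U(\sigma-g)]=0$ on $\Omega\setminus U$.*

*Proof:* For a ball $B$, let $\gamma B$ denote the concentric ball whose radius is multiplied by $\gamma$. We first claim that there is $\gamma=\gamma(n)\in(0,1/4]$ with the following property. If $B$ has radius at most $\alpha^{1/4}$ and $e$ is bounded and supported in $\overline{\gamma B}$, then there is $e'\in C_c^\infty(B\setminus\overline{\gamma B})$ such that
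$$\|e'\|_\infty\le\tfrac14\|e\|_\infty,\qquad\int_B(e+e')\varphi=0\ \text{ whenever }\alpha\Delta^2\varphi+\varphi=0\text{ in }B.$$

After scaling, $B$ is the unit ball and the operator is $\Delta^2+\lambda$ with $0<\lambda\le1$. The solution $\zeta\in H_0^2(B)$ of $(\Delta^2+\lambda)\zeta=e$ satisfies $\|\zeta\|_{H^2}\le C\gamma^{n/2}\|e\|_\infty$. Interior estimates give a bound of the same form for its $C^3$ norm on $\{1/2\le|x|\le3/4\}$, uniformly in $\lambda$. Let $\chi$ be a fixed cutoff function, equal to one on $B_{1/2}$ and supported in $B_{3/4}$. Then $e':=(\Delta^2+\lambda)(\chi\zeta)-e$ has the required properties if $\gamma$ is small. This proves the claim.

Set $U^0:=U$ and $g^0:=g$. Suppose that $U^l$ is open and that $g^l$ is continuous on $U^l$, with $|g^l|<1$ there. By Vitali's theorem, at least half of $U^l$ is covered by finitely many disjoint closed balls $\bar B\subset U^l$ of radius at most $\alpha^{1/4}$, on each of which
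$$|g^l-g^l(a)|\le d/2,\qquad d:=1-|g^l(a)|.$$
Here $a$ denotes the center of $B$.

In each ball let $\varsigma\in\{-1,1\}$ be the sign of $g^l(a)$, with $\varsigma=1$ if $g^l(a)=0$. Put $e:=(\varsigma-g^l)\chi_{\overline{\gamma B}}$, so that $|e|\le3d/2$. Define $g^{l+1}$ by adding $e+e'$ to $g^l$ in each ball. Then $g^{l+1}=\varsigma$ on $\overline{\gamma B}$, and
$$|g^{l+1}|\le1-d+\tfrac d2+\tfrac{3d}8<1\quad\text{on }B\setminus\overline{\gamma B}.$$

Let $U^{l+1}$ be $U^l$ with the balls $\overline{\gamma B}$ removed. Then $g^{l+1}$ is continuous on $U^{l+1}$, and $|U^{l+1}|\le(1-\gamma^n/2)|U^l|$. Hence $g^l$ converges boundedly and almost everywhere to a function $\sigma$ of the stated kind. Every $g^l$ satisfies (16) in place of $\sigma$, and so does the limit.

Finally, for $x\in\Omega\setminus U$, the $L^2$ kernel of $f\mapsto Rf(x)$ solves $\alpha\Delta^2\varphi+\varphi=0$ in $U$. This gives the last assertion. ∎

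**Theorem 11.** *Let $n\in\{2,3\}$. Let $E_1,E_2,\ldots\subset D$ be measurable, and let $\varepsilon_1,\varepsilon_2,\ldots>0$. There are $y_d\in C^\infty(\Omega)\cap C(\bar\Omega)$ and a sequence $\beta_k\downarrow0$ such that $u_0$ vanishes on $D$ and*
$$|(S_{\beta_k}\cap D)\,\triangle\,E_k|<\varepsilon_k\qquad\text{for all }k.$$
*In particular, there is one such $y_d$ for which*
$$\liminf_{\beta\downarrow0}|(S_\beta\cap D)\,\triangle\,E|=0\qquad\text{for every measurable }E\subset D.$$

*Proof:* *Step 1: the background.* Take $w$ and $g$ from Lemma 7. Put $Z:=\{g=1\}\supset D$ and $U_0:=\{0<g<1\}$. Choose disjoint open balls $Q_1,Q_2,\ldots$ inside a compact subset of $\Omega\setminus\operatorname{supp}g$. We take them so small that $\|Rf\|_\infty\le1/4$ whenever $|f|\le\chi_{Q_j}$. Let $U:=U_0\cup\bigcup_jQ_j$.

Apply Lemma 10 to $g$ on $U_0$ and on each $Q_j$. This defines $\sigma$ on $U$, and we extend it by $\sigma:=g$ outside $U$. Lemmas 7 and 10 give
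$$R\sigma=\sigma=1\ \text{ on }Z,\qquad R\sigma=\sigma=0\ \text{ on }\Omega\setminus(U\cup Z),\qquad|R\sigma|\le\tfrac14\ \text{ on each }Q_j.\tag{17}$$

Let $U'\subset U$ be an open set of full measure on which $\sigma$ is locally constant. Define the convex cone
$$\mathcal X:=\{q\in C_c^\infty(U'):\sigma q\ge0\}.$$
It is dense in $\{h\in L^2(U):\sigma h\ge0\}$. By compactness of its support, each element of $\mathcal X$ vanishes on all but finitely many $Q_j$.

Fix $q\in\mathcal X$, a measurable set $E\subset D$ and $\varepsilon>0$. As in Corollary 9, choose finitely many disjoint closed cubes in $D$ and divide them into two groups, with unions $K^+$ and $K^-$, such that $K:=K^+\cup K^-$ satisfies
$$|D\setminus K|+|K^+\setminus E|+|K^-\cap E|<\varepsilon.\tag{18}$$
We take the cubes so small that $\operatorname{Re}\Psi(\alpha^{-1/4}|x-a|)\ge1/2$ on each of them, where $a$ is its center. In Steps 2 and 3 we construct $\tilde h\in\mathcal X$ such that, for **every** $\beta>0$,
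$$p_\beta[q+\beta\tilde h]>\beta\ \text{ on }K^+,\qquad|p_\beta[q+\beta\tilde h]|<\beta\ \text{ on }K^-.\tag{19}$$

*Step 2: a nonlinear Runge approximation.* Let $Q$ be one of the balls $Q_j$ on which $q$ vanishes. Define
$$\mathcal C_0:=\{c\in\mathcal C:\ c=1\text{ on }U\cup K^+,\ \ c=0\text{ on }K^-\cup(\Omega\setminus(U\cup Z))\},$$
$$\Xi:=\{\psi\in L^\infty(\Omega):\ \psi=0\text{ outside }Q,\ \ \sigma\psi\le0\}.$$
The set $\mathcal C_0$ is convex, and it is compact and metrizable in the weak* topology.

Property $(*)$ holds for every $c\in\mathcal C_0$. Indeed, if $(\varphi,\psi)\le0$ for all $\psi\in\Xi$, then $\sigma\varphi\ge0$ on $Q$. On the other hand, (16) gives $\int_Q\sigma\varphi=0$. Hence $\varphi=0$.

Choose $z^*\in C_c^\infty(\Omega)$ equal to $\operatorname{Re}\Psi(\alpha^{-1/4}|x-a|)$ near each cube of $K^+$ and equal to $-1$ near $K^-$. Then $L_cz^*=0$ on $K$ for all $c\in\mathcal C_0$. By Lemma 4, for each $c\in\mathcal C_0$ there is $\psi\in\Xi$ with
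$$\max_K|L_c^{-1}\psi-z^*|<1/4.\tag{20}$$

The map $(c,\psi)\mapsto L_c^{-1}\psi$ is continuous from $\mathcal C_0\times L^2(\Omega)$ into $C(\bar\Omega)$. To see this, note that along a convergent sequence the solutions are bounded in $V$. They therefore have uniformly convergent subsequences, and every limit solves the limit equation.

Thus (20) is an open condition in $c$. It is also convex in $\psi$. A finite partition of unity on $\mathcal C_0$ gives a continuous map $c\mapsto\psi(c)\in\Xi$ that satisfies (20). Put $z(c):=L_c^{-1}\psi(c)$ and
$$\mathcal T(c):=\{c'\in\mathcal C_0:\ c'z(c)=\max(0,z(c))\text{ almost everywhere on }Z\}.$$
By (20), $z(c)$ is positive on $K^+$ and negative on $K^-$, so $\mathcal T(c)$ is nonempty. Moreover, $\mathcal T$ has convex values and a closed graph.

A set-valued self-map of a compact convex subset of a Hausdorff locally convex space has a fixed point if it has a closed graph and nonempty convex values [10]. We obtain $c\in\mathcal C_0$, $\psi\in\Xi$ and $z\in V$ with
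$$z=R[(1-c)z+\psi],\qquad(1-c)z=\min(0,z)\ \text{ on }Z,\tag{21}$$
and with $z>1/4$ on $K^+$ and $z<-3/4$ on $K^-$.

*Step 3: proof of (19).* Fix $t\in(0,1]$ with $t\|z\|_\infty\le1/4$ and $t\|\psi\|_\infty\le1/4$. Set
$$\mu:=\sigma+t[(1-c)z+\psi],\qquad v:=R\mu=R\sigma+tz.$$
From (17) and (21) we read off the following.

- On $Z$, we have $v=1+tz$ and $\mu=1+t\min(0,z)=P_1(v)$.
- On $\Omega\setminus(U\cup Z)$, we have $\mu=tz=v=P_1(v)$.
- On $U\setminus Q$, we have $\mu=\sigma$.
- On $Q$, we have $3/4\le\sigma\mu\le1$ and $|v|\le1/2$.

Define $h:=0$ outside $U$, $h:=(1+\|v\|_\infty)\sigma$ on $U\setminus Q$, and $h:=\mu-v$ on $Q$. Then $\sigma h\ge0$. Since $q$ vanishes outside $U\setminus Q$ and $\sigma q\ge0$, we obtain
$$P_1(q/\beta+h+v)=\mu\qquad\text{for every }\beta>0.$$
Choose $\tilde h\in\mathcal X$ with $C_0^2\|\tilde h-h\|_2<t/8$. By (5) and (7),
$$\big\|p_1[q/\beta+\tilde h]-(q/\beta+\tilde h+v)\big\|_\infty<t/8\qquad\text{for every }\beta>0.$$
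On $K$, the expression in parentheses equals $1+tz$. Hence $p_1[q/\beta+\tilde h]$ exceeds $1$ on $K^+$ and lies in $(0,1)$ on $K^-$. By (4), this proves (19).

*Step 4: induction.* Let $q_0:=0$. Given $q_{k-1}\in\mathcal X$, apply the preceding construction to $(q_{k-1},E_k,\varepsilon_k)$. This gives $K_k^\pm$ and $\tilde h_k$. Put $q_k:=q_{k-1}+\beta_k\tilde h_k\in\mathcal X$, with $\beta_k>0$ still to be chosen.

By (6) and compactness of $K_k^\pm$, once $\beta_k$ is fixed there is $\delta_k>0$ such that the inequalities (19) for $p_{\beta_k}[q_k]$ also hold for $p_{\beta_k}[q']$ whenever $\|q'-q_k\|_\infty\le\delta_k$. Since (19) is valid for every $\beta$, we may choose $\beta_k$ so small that
$$\beta_k<\beta_{k-1}/2,\qquad\beta_k\|\tilde h_k\|_{C^k}\le2^{-k}\min(1,\delta_1,\dots,\delta_{k-1}),$$
where $\beta_0:=1$.

Then $q_k$ converges to some $q\in C_c^\infty(\Omega)$ that vanishes on $D$, and $\|q-q_k\|_\infty\le\delta_k$ for all $k$. Let $y_d$ be given by (3). It belongs to $C^\infty(\Omega)\cap C(\bar\Omega)$, and $u_0=q/\alpha$ vanishes on $D$. The set $S_{\beta_k}$ contains $K_k^+$ and is disjoint from $K_k^-$, so (18) gives the required estimate.

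For the last assertion, take $\varepsilon_k=1/k$ and let $(E_k)$ run infinitely often through each member of a countable family that is dense in measure among the measurable subsets of $D$. ∎

## 6. Examples and discussion

**Example 1.** Let $\Omega=(0,1)^2$. Comparison with $x_1(1-x_1)/2$ gives $\|A^{-1}1\|_\infty\le1/8$. Hence (11) yields
$$9\cdot10^{-4}<\alpha_*(\Omega)\le1/32.$$
The experiments with the Laplacian in [16] use $\alpha=10^{-4}$ and $\alpha=2\cdot10^{-4}$. Both values lie below the threshold, so the shrinking observed there depends on the particular data. For these values Theorem 6 applies, but $D$ is empty. For $\alpha=10^{-8}$, Theorems 8 and 11 apply with $D=[0.12,0.88]^2$.

**Example 2.** For a ball of radius $r$ we have $\|A^{-1}1\|_\infty=r^2/(2n)$. By (11), the supports are always nested if $r\le(2n^2\alpha)^{1/4}$. Thus the order $\alpha^{1/4}$ of the boundary layer is optimal. The constant $12$ cannot be replaced by any number below $(2n^2)^{1/4}$, which is about $1.68$ in the plane. We have not determined the best constant.

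*Control bounds.* Theorem 2 remains valid under constraints $a\le u\le b$ with constants $a<0<b$. In (2), $P_\beta(p)$ is then replaced by $p-\alpha u$. This is a continuous, piecewise affine function of $(p,\beta)$ with gradient $(1,0)$ or $(0,\pm1)$, so (8) still holds. The counterexample carries over after multiplying $y_d$ and $\beta$ by a common small factor, which makes the bounds inactive.

*Tracking in the energy norm.* Suppose that the tracking term is $\frac12\|\nabla(y-y_d)\|_{L^2}^2$ with $y_d\in V$. Then (2) holds with $R$ replaced by $(\mathrm{Id}+\alpha A)^{-1}$ and a suitable $q$. This operator is a sup-norm contraction by the maximum principle. The proof of Theorem 2 therefore gives nested supports for every $\alpha>0$.

*Scope.* Theorems 6, 8 and 11 are worst-case results about supports. The desired states constructed here oscillate strongly, and we prove no uniform lower bound on the size of $u_\beta$ on the prescribed sets. In Theorems 8 and 11, nothing is prescribed in the boundary layer. What these results show is that the Lipschitz continuity of $\beta\mapsto u_\beta$ does not pass to the placements $S_\beta$. By Theorems 2 and 3, the parameter $\beta$ ranks the locations for all desired states precisely when $\alpha\ge\alpha_*(\Omega)$.
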